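# THE FOURTH-POWER STEP SIZE THRESHOLD FOR EXTRAGRADIENT METHODS COUPLED WITH CQ METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid method of Yao, Liou and Kang takes extragradient steps $\lambda_n\in[a,b]\subset(0,1/k)$, where $k$ is a Lipschitz constant, and relaxation parameters in $[0,c]$. For $0<c<1$ we determine how far each end of the step range can be relaxed. For steps in $[0,b]$, the method converges for all problems and all relaxation parameters if and only if $\sum\lambda_n^4=\infty$. For steps in $[a,1/k]$, the exact condition is $\sum(1-k\lambda_n)^2=\infty$. For the method of Nadezhkina and Takahashi, the condition $\sum\lambda_n^4(1-k\lambda_n)^2=\infty$ is exact on all of $[0,1/k]$. The counterexamples lie in $\mathbb R^3$ and use relaxation parameters adapted to the steps. For positive steps tending to zero with $\lambda_{n+1}/\lambda_n$ bounded, a problem in $\mathbb R^4$ works for all relaxation parameters. On it, steps of order $n^{-\theta}$ with $1/4<\theta\le1/2$ lead to a non-solution, although the iteration without the CQ projection converges to the solution.

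**Key Words and Phrases:** Extragradient method, CQ method, pseudomonotone variational inequality, equilibrium problem, nonexpansive mapping, step size, lower bound.

**2010 Mathematics Subject Classification:** 47H05, 47H09, 47J25, 65K15.

## 1. Introduction

A standard way to find a common solution of a variational inequality and a fixed point problem is to compose one step for each problem and then apply a projection that forces strong convergence. This paper finds which step sizes such a method tolerates.

We first recall the methods concerned. The step for the variational inequality is Korpelevich's extragradient step [8]. The projection, due to Haugazeau [6] and known as the CQ step since Nakajo and Takahashi [10], produces $x_{n+1}$ from a trial point $z_n$ by

$$\begin{cases}C_n=\{z\in C:\|z_n-z\|\le\|x_n-z\|\},\\ Q_n=\{z\in C:\langle x_0-x_n,x_n-z\rangle\ge0\},\\ x_{n+1}=P_{C_n\cap Q_n}x_0.\end{cases}\tag{1.1}$$

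For a monotone $k$-Lipschitz mapping $A$ and a nonexpansive mapping $S$, Nadezhkina and Takahashi [9] combined (1.1) with

$$y_n=P_C(x_n-\lambda_nAx_n),\qquad z_n=\alpha_nx_n+(1-\alpha_n)SP_C(x_n-\lambda_nAy_n).\tag{1.2}$$

Following work on pseudomonotone mappings in [3, 15], Yao, Liou and Kang [14] included an equilibrium problem and infinitely many nonexpansive mappings. In the notation of Section 2, they combine (1.1) with

$$\begin{cases}u_n=T_\mu(x_n-\mu Bx_n),\\ y_n=P_C(u_n-\lambda_nAu_n),\quad t_n=P_C(u_n-\lambda_nAy_n),\\ z_n=\alpha_nx_n+(1-\alpha_n)W_nt_n.\end{cases}\tag{1.3}$$

Both [9] and [14] assume $\lambda_n\in[a,b]\subset(0,1/k)$ and $\alpha_n\in[0,c]$ with $c<1$. The theorem of [14] says that the iterates converge strongly to the common solution nearest to $x_0$ if and only if

$$\liminf_{n}\langle Ax_n,x-x_n\rangle\ge0\quad\text{for all }x\in C.\tag{1.4}$$

**Remark 1.1.** (1) Under the hypotheses of [14], condition (1.4) always holds, by Theorem 3.1 below. This is to be expected from Vuong's analysis [13] of the pseudomonotone extragradient method, which needs no such condition. So (1.4) does not show where the method stops working.

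(2) Without a CQ step, the natural condition on vanishing steps is $\sum\lambda_n^2=\infty$. It goes back to Brézis and Lions [2] for resolvents. The corresponding second-order effect of extragradient steps on skew operators is used by Hsieh et al. [7].

(3) For the CQ step, Bauschke and Combettes [1] derived strong convergence from square summability of the displacements, under a coherence assumption on the operators. Pang [11] proved an $O(1/n)$ rate for the objective value in Haugazeau's method under a metric inequality, with examples of this rate and of arbitrarily slow convergence. His examples concern speed, not failure to converge.

This leads to the following question: for exactly which steps does the coupled method converge? We know of no earlier necessary and sufficient condition of this kind.

For steps bounded away from $1/k$, the answer is $\sum\lambda_n^4=\infty$. Two losses combine. The nonexpansive mapping can erase the first-order part of an extragradient step, leaving a displacement of order $\lambda_n^2$. If the boundaries of $C_n$ and $Q_n$ then meet at an angle bounded away from zero, the CQ step gains only the square of that displacement. Sufficiency of the condition follows from the argument of [1], applied along a subsequence. The main work is to construct iterations in which the angle stays bounded away from zero forever. We also treat the upper end of the step range, where the methods of [9] and [14] turn out to differ on sequences that approach both ends.

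## 2. Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. A mapping $A:C\to H$ is *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. It is *$(w,s)$-sequentially continuous* if $x_n\rightharpoonup x$ implies $Ax_n\to Ax$. We write

$$VI(C,A)=\{z\in C:\langle Az,y-z\rangle\ge0\ \ \forall y\in C\},$$
$$EP(F,B)=\{z\in C:F(z,y)+\langle Bz,y-z\rangle\ge0\ \ \forall y\in C\}.$$

For continuous pseudomonotone $A$, Minty's lemma states that $z\in C$ belongs to $VI(C,A)$ if and only if $\langle Ay,y-z\rangle\ge0$ for all $y\in C$.

Fix $k>0$ and $c\in(0,1)$. A *problem* consists of $H$, $C$, a point $x_0\in C$, and data satisfying the following conditions.

**(D1)** $A:C\to H$ is $k$-Lipschitz. It is either monotone, or pseudomonotone and $(w,s)$-sequentially continuous.

**(D2)** $F:C\times C\to\mathbb R$ satisfies $F(x,x)=0$, $F(x,y)+F(y,x)\le0$ and $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$, and each $F(x,\cdot)$ is convex and lower semicontinuous.

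**(D3)** $B:C\to H$ satisfies $\langle Bx-By,x-y\rangle\ge\alpha\|Bx-By\|^2$, and $0<\mu<2\alpha$.

**(D4)** The mappings $S_i:C\to C$ are nonexpansive, and the weights $\xi_i\in(0,1]$ satisfy $\sup_{i\ge2}\xi_i<1$.

**(D5)** The closed convex set $\Omega=EP(F,B)\cap VI(C,A)\cap\bigcap_iFix(S_i)$ is nonempty.

The $W$-mappings are defined by

$$U_{n,n+1}=I,\qquad U_{n,j}=\xi_jS_jU_{n,j+1}+(1-\xi_j)I,\qquad W_n=U_{n,1},$$

and we set $W_0=W_1$. We call a problem *averaged* if $\xi_1<1$. The problems treated in [14] are averaged. Scheme (1.2) is the case $\xi_1=1$, $F=0$, $B=0$, $S_i=I$ for $i\ge2$.

**Lemma 2.1.** ([4]) *For each $x\in H$ there is a unique $T_\mu x\in C$ such that $F(T_\mu x,y)+\mu^{-1}\langle y-T_\mu x,T_\mu x-x\rangle\ge0$ for all $y\in C$. The mapping $T_\mu$ is firmly nonexpansive.*

Consequently $G=T_\mu(I-\mu B)$ is nonexpansive and $Fix(G)=EP(F,B)$. Combining firm nonexpansiveness with (D3) gives, for $\rho=\frac12\min\{1,2\alpha/\mu-1\}$,

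$$\|Gx-p\|^2\le\|x-p\|^2-\rho\|x-Gx\|^2\qquad(x\in C,\ p\in Fix(G)).\tag{2.1}$$

The next lemma is essentially due to Shimoji and Takahashi [12]. We include the proof because we allow $\xi_1=1$.

**Lemma 2.2.** *The mappings $W_n$ converge uniformly on bounded sets to a nonexpansive mapping $W$ with $Fix(W)=\bigcap_iFix(S_i)$.*

*Proof.* Let $p$ be a common fixed point. Since $\|U_{n+1,j}x-U_{n,j}x\|\le2\xi_j\cdots\xi_{n+1}\|x-p\|$, the limits $U_j=\lim_nU_{n,j}$ exist uniformly on bounded sets. They are nonexpansive, fix $p$, and satisfy $U_j=\xi_jS_jU_{j+1}+(1-\xi_j)I$.

If $U_jx=x$, then $S_jU_{j+1}x=x$, so $\|x-p\|\le\|U_{j+1}x-p\|$. As $0<\xi_{j+1}<1$, strict convexity gives $U_{j+1}x=x$, and hence $S_jx=x$. Induction on $j$ proves the claim for $W=U_1$. ∎

**Lemma 2.3.** ([5]) *If $S:C\to C$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$, then $Sx=x$.*

## 3. Main results

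Throughout, $\{\lambda_n\}\subset[0,1/k]$, $\{\alpha_n\}\subset[0,c]$, and the iterates are generated by (1.3) and (1.1). We shall refer to the following condition:

$$\text{there are }a>0,\ \ell\ge1\text{ such that }\max\{\lambda_n,\dots,\lambda_{n+\ell-1}\}\ge a\text{ for all }n.\tag{3.1}$$

**Theorem 3.1.** *The sequences $\{x_n\}$, $\{u_n\}$, $\{y_n\}$ and $\{z_n\}$ converge strongly to $P_\Omega x_0$ in each of the following cases:*

(i) $\sum\lambda_n^4(1-k\lambda_n)^2=\infty$;

(ii) *the problem is averaged, (3.1) holds, and $\sum\lambda_n^2(1-k\lambda_n)^2=\infty$.*

Call $\{\lambda_n\}$ *safe* for a class of problems if $x_n\to P_\Omega x_0$ for every problem in the class and every $\{\alpha_n\}\subset[0,c]$.

**Theorem 3.2.** (i) *If $\sup\lambda_n<1/k$, then $\{\lambda_n\}$ is safe for averaged problems if and only if $\sum\lambda_n^4=\infty$.*

(ii) *If (3.1) holds, in particular if $\inf\lambda_n>0$, then $\{\lambda_n\}$ is safe for averaged problems if and only if $\sum\lambda_n^2(1-k\lambda_n)^2=\infty$.*

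(iii) *An arbitrary $\{\lambda_n\}\subset[0,1/k]$ is safe for all problems if and only if $\sum\lambda_n^4(1-k\lambda_n)^2=\infty$. The same criterion holds for scheme (1.2).*

*In each part, one problem in $\mathbb R^3$ with linear monotone $A$ witnesses every failure, with suitably chosen $\alpha_n\in\{0,c/2,c\}$.*

For steps that vanish without large upward jumps, there is no need to choose the $\alpha_n$.

**Theorem 3.3.** *Let $0<\lambda_n\to0$ and $\lambda_{n+1}\le M\lambda_n$ for some constant $M$. There is an averaged problem with $C=H=\mathbb R^4$, linear monotone $A$ and $\Omega=\{0\}$, depending only on $k$, $c$ and $\lambda_0$, such that the following hold for every $\{\alpha_n\}\subset[0,c]$.*

(i) *There is $K>0$, depending on the parameter sequences, such that for all $n$*

$$\frac{K^{-1}}{1+\sum_{j<n}\lambda_j^4}\le\|Ax_n\|\le\frac{K}{1+\sum_{j<n}\lambda_j^4}.$$

*If $\sum\lambda_n^4<\infty$, then $\{x_n\}$ converges to a point outside $VI(C,A)$.*

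(ii) *If (1.1) is replaced by $x_{n+1}=z_n$, then $\|x_n\|\le\exp\big(-\frac{(1-c)k^2}{4}\sum_{j=1}^{n-1}\lambda_j^2\big)$.*

Theorems 3.1 and 3.3 immediately give the following.

**Corollary 3.4.** *Let $\lambda_n=\lambda_0(n+1)^{-\theta}$ with $0<\lambda_0<1/k$ and $\theta>0$, and fix any $\{\alpha_n\}\subset[0,c]$. The method converges to $P_\Omega x_0$ for every averaged problem if and only if $\theta\le1/4$. For $1/4<\theta\le1/2$, there is a problem on which it converges to a non-solution while the iteration $x_{n+1}=z_n$ converges to the solution.*

We prove the theorems through a series of lemmas. Put $p=P_\Omega x_0$, $d=\|x_0-p\|$, and

$$\beta_n=1-\alpha_n,\quad g_n=x_n-W_nt_n,\quad\Delta_n=d^2-\|x_n-x_0\|^2,\quad\psi(x)=\langle Ax,x-p\rangle.$$

Then $z_n=x_n-\beta_ng_n$, and $\psi\ge0$ on $C$ by pseudomonotonicity. The first lemma collects the estimates of [9, 14], keeping two terms that are discarded there.

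**Lemma 3.5.** *The iterates are well defined and bounded, $\Omega\subset C_n\cap Q_n$, and*

$$\|x_n-p\|^2\le\Delta_n,\qquad\tfrac{(1-c)^2}{4}\|g_n\|^2\le\|x_{n+1}-x_n\|^2\le\Delta_n-\Delta_{n+1}.\tag{3.2}$$

*In particular $\sum\|g_n\|^2<\infty$, and $x_n\to p$ if and only if $\Delta_n\to0$. Moreover,*

$$\rho\|x_n-u_n\|^2+(1-k^2\lambda_n^2)\|u_n-y_n\|^2+2\lambda_n\psi(y_n)+\tfrac{1-\xi_1}{\xi_1}\|t_n-W_nt_n\|^2\le2d\|g_n\|.\tag{3.3}$$

*Proof.* Let $z\in\Omega$. The projection inequality for $t_n$ gives

$$\begin{aligned}\|t_n-z\|^2\le{}&\|u_n-z\|^2-\|u_n-y_n\|^2-\|y_n-t_n\|^2\\&+2\langle u_n-\lambda_nAy_n-y_n,t_n-y_n\rangle-2\lambda_n\langle Ay_n,y_n-z\rangle.\end{aligned}$$

By the projection inequality for $y_n$, the first inner product is at most $k\lambda_n\|u_n-y_n\|\|t_n-y_n\|$. Hence

$$\|t_n-z\|^2\le\|u_n-z\|^2-(1-k^2\lambda_n^2)\|u_n-y_n\|^2-2\lambda_n\langle Ay_n,y_n-z\rangle.$$

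The definition of $W_n$ gives

$$\|W_nt_n-z\|^2\le\|t_n-z\|^2-\tfrac{1-\xi_1}{\xi_1}\|t_n-W_nt_n\|^2.$$

Together with (2.1), these inequalities show that $z\in C_n$. If $\Omega\subset Q_n$, then $x_{n+1}$ is defined, and its projection inequality gives $\Omega\subset Q_{n+1}$. Since $Q_0=C$, induction applies.

The inclusions $p,x_{n+1}\in Q_n$ give the first and last inequalities in (3.2). The inclusion $x_{n+1}\in C_n$ gives $\|z_n-x_n\|\le2\|x_{n+1}-x_n\|$, which is the middle one. Finally, taking $z=p$ above bounds the left side of (3.3) by $\|x_n-p\|^2-\|x_n-g_n-p\|^2\le2d\|g_n\|$. ∎

**Lemma 3.6.** *If $\lambda_n>0$ and $\|u_n-y_n\|/\lambda_n\to0$ along some subsequence, then the whole sequences $\{x_n\}$, $\{u_n\}$, $\{y_n\}$ and $\{z_n\}$ converge to $p$.*

*Proof.* Refine the subsequence so that $x_n\rightharpoonup\bar x$. Along it, $x_n-u_n\to0$ by (3.3), $u_n-y_n\to0$, and $\|t_n-y_n\|\le k\lambda_n\|u_n-y_n\|\to0$. Since $g_n\to0$, Lemmas 2.2 and 2.3 give $\bar x\in Fix(G)\cap Fix(W)$.

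For $x\in C$ we have

$$\langle Au_n,x-y_n\rangle\ge\lambda_n^{-1}\langle u_n-y_n,x-y_n\rangle\to0.$$

Thus $\bar x\in VI(C,A)$, by $(w,s)$-continuity or, in the monotone case, by Minty's lemma. So $\bar x\in\Omega$ and $\|\bar x-x_0\|\ge d$. The monotone sequence $\Delta_n$ therefore tends to $0$, and $x_n\to p$. The other limits follow from $\|u_n-p\|,\|z_n-p\|\le\|x_n-p\|$ and $\|y_n-p\|\le2\|u_n-p\|$. ∎

*Proof of Theorem 3.1.* (i) Put $\gamma_n=k^2\lambda_n^2(1-k^2\lambda_n^2)$. Since $\sum\gamma_n^2=\infty$ and $\sum\|g_n\|^2<\infty$, along a subsequence we have $\gamma_n>0$ and $\|g_n\|/\gamma_n\to0$. By (3.3),

$$\|u_n-y_n\|^2/(k\lambda_n)^2\le2d\|g_n\|/\gamma_n,$$

so Lemma 3.6 applies.

(ii) We may assume that the series in (i) converges. Let $J=\{n:k\lambda_n<1/2\}$. Then $\sum_{n\notin J}(1-k\lambda_n)^2$ and $\sum_{n\in J}\lambda_n^4$ are finite, so $\sum_{n\in J}\lambda_n^2=\infty$. Hence there is a subsequence along which $0<\lambda_n\to0$ and $\|g_n\|/\lambda_n\to0$. Along it, $\psi(y_n)\to0$ by (3.3) and $x_n-y_n\to0$, so $\psi(x_n)\to0$.

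Replace each index $n$ of this subsequence by an index in $[n,n+\ell)$ at which the step is at least $a$. Since $x_{n+1}-x_n\to0$, we still have $\psi(x_n)\to0$. We now work along the new subsequence and omit the index. By (3.3), $\lambda\ge a$ and $\xi_1<1$,

$$\psi(u)\to0,\qquad\psi(y)\to0,\qquad t-u\to0.$$

Put $h=u-y$. The projection inequalities for $y$ and $t$ give $\lambda\langle Au,h\rangle\ge\|h\|^2$ and $\lambda\langle Ay,t-y\rangle\le\langle u-t,t-y\rangle$. Therefore

$$\langle Au-Ay,h\rangle\ge k\|h\|^2-o(1),\qquad\text{and so}\qquad\|Au-Ay\|^2\ge k^2\|h\|^2-o(1).$$

For the midpoint $m=(u+y)/2$, the parallelogram law and the Lipschitz condition yield

$$\|Au+Ay-2Am\|^2\le k^2\|h\|^2-\|Au-Ay\|^2\le o(1).$$

Consequently,

$$0\le\psi(m)=\tfrac12(\psi(u)+\psi(y))-\tfrac14\langle Au-Ay,h\rangle+o(1)\le-\tfrac k4\|h\|^2+o(1).$$

Thus $h\to0$, and Lemma 3.6 applies. ∎

We turn to the lower bounds. From now on $C=H$ and $\Omega=\{0\}$. Put $\nu_n=x_0-x_n$ and

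$$q_n(z)=\langle\nu_n,x_n-z\rangle,\qquad\varphi_n(z)=\langle g_n,x_n-z\rangle-\tfrac{\beta_n}2\|g_n\|^2,$$

so that $Q_n=\{q_n\ge0\}$ and $C_n=\{\varphi_n\ge0\}$. We have $x_1=x_0-\beta_0g_0/2$. Since $0\in Q_n$,

$$\langle x_0,x_n\rangle\ge\|x_n\|^2,\qquad\Delta_n=\|x_n\|^2+2\langle\nu_n,x_n\rangle.\tag{3.4}$$

When $\nu_n\ne0$, let $g_n^\perp$ be the component of $g_n$ orthogonal to $\nu_n$. Call step $n$ *tangential* if $q_n(x_{n+1})=0$. The next lemma is a form of Haugazeau's projection formula [1, 6].

**Lemma 3.7.** *Let $\nu_n\neq0$. There are $\sigma_n,\tau_n\ge0$ such that*

$$\nu_{n+1}=\sigma_n\nu_n+\tau_ng_n,\qquad q_{n+1}=\sigma_nq_n+\tau_n\varphi_n.\tag{3.5}$$

*If $g_n=0$, then $x_{n+1}=x_n$, and we take $\tau_n=0$. If $g_n\ne0$, then $\tau_n>0$, $\varphi_n(x_{n+1})=0$, and:*

(a) *for a tangential step, $x_{n+1}=x_n-\tau_ng_n^\perp$ and $\tau_n=\beta_n\|g_n\|^2/(2\|g_n^\perp\|^2)$;*

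(b) *for any other step, $\nu_{n+1}=\tau_ng_n$ and $\tau_n=\beta_n/2+\langle g_n,\nu_n\rangle/\|g_n\|^2$.*

*If $\delta>0$, $\|g_n^\perp\|\ge\delta\|g_n\|$ and $\|g_n\|\le\delta^2\|\nu_n\|$, then the step is tangential and $\tau_n\le1/(2\delta^2)$, whatever $\beta_n$ is.*

*Proof.* The optimality conditions for projection onto two half-spaces are the first identity in (3.5) together with $\sigma_nq_n(x_{n+1})=\tau_n\varphi_n(x_{n+1})=0$. The two sides of the second identity are therefore affine functions with the same gradient, and both vanish at $x_{n+1}$.

Let $g_n\ne0$. Then $\tau_n>0$, since otherwise $x_{n+1}=P_{Q_n}x_0=x_n\notin C_n$. Solving $\varphi_n(x_{n+1})=0$ with $q_n(x_{n+1})=0$ gives (a), and solving it with $\sigma_n=0$ gives (b). Under the last hypotheses, the point in (a) satisfies the optimality conditions with $\sigma_n=1-\tau_n\langle g_n,\nu_n\rangle/\|\nu_n\|^2\ge1/2$. ∎

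The following lemma turns a lower bound on the angle into a lower bound on the error.

**Lemma 3.8.** *Suppose that all $x_n=(s_n,v_n)$ and all $g_n$ lie in a subspace $\mathbb R\times Y$, where either $Y=\mathbb R$ and $\kappa=1$, or $Y=\mathbb C$ and $\kappa=(1-i)/2$. Assume that:*

(a) *$s_0=1$, $|v_0|\le1$, $x_n\ne0$ for all $n$, and $x_n\to0$;*

(b) *$g_n=(r_n,\kappa v_n)$ for $n\ge1$, where $|r_n|\le\varepsilon_n\|x_n\|$ and $\varepsilon_n\to0$;*

(c) *$\|g_n^\perp\|\ge\delta\|g_n\|$ for some $\delta>0$ and all large $n$.*

*Then there is $\delta_0>0$ such that $\Delta_n\ge\delta_0\big(1+\sum_{j<n}\varepsilon_j^2\big)^{-1}$ for all $n$.*

*Proof.* All estimates below are for large $n$. We follow the point $(\chi_n,0)$ at which the boundary of $Q_n$ meets the first axis:

$$\chi_n=\frac{\langle\nu_n,x_n\rangle}{1-s_n}=s_n+\frac{\langle v_0-v_n,v_n\rangle}{1-s_n}\ge0.$$

We have $\chi_n\to0$, $|\chi_n-s_n|\le2|v_n|$ and $\|x_n\|\le\chi_n+3|v_n|$. Evaluating the second identity of (3.5) at $(\chi_n,0)$ gives

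$$(1-s_{n+1})(\chi_{n+1}-\chi_n)=\tau_n\varphi_n(\chi_n,0).\tag{3.6}$$

In both cases $\operatorname{Re}\kappa-|\kappa|^2/2\ge1/4$. Using also $r_n^2\le\varepsilon_n^2(2\chi_n^2+18|v_n|^2)$, we obtain

$$\begin{aligned}\varphi_n(\chi_n,0)&\ge\tfrac14|v_n|^2-2|r_n||v_n|-\tfrac12r_n^2\\&\ge\tfrac18|v_n|^2-9r_n^2\ \ge\ \tfrac1{16}|v_n|^2-18\varepsilon_n^2\chi_n^2.\end{aligned}$$

If $\chi_n=0$, then $v_n\ne0$ because $x_n\ne0$, and (3.6) gives $\chi_{n+1}>0$. So $\chi_n>0$ for arbitrarily large $n$.

By (c) and Lemma 3.7, $\tau_n\le1/(2\delta^2)$. Hence (3.6) yields

$$\chi_{n+1}\ge\chi_n-18\delta^{-2}\varepsilon_n^2\chi_n^2.$$

It follows that, from some index on, $\chi_n>0$ and $1/\chi_{n+1}\le1/\chi_n+36\delta^{-2}\varepsilon_n^2$. Summing and using $\Delta_n\ge\chi_n$, which follows from (3.4), proves the bound for large $n$. Since every $\Delta_n$ is positive, decreasing $\delta_0$ covers the remaining indices. ∎

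We now define three test problems. Let $H=\mathbb R^3$ with coordinates $(s,v,w)$, and take $x_0=(1,1,0)$, $F=0$, $B=0$ and $S_i=I$ for $i\ge2$. Put $f=x_0/\sqrt2$, $e=(0,0,1)$ and $P(s,v,w)=(s,0,0)$. Define the nonexpansive mapping $N$ by

$$N(a_1f+a_2e+z)=\sqrt{a_1^2+a_2^2}\,f+z\qquad(z\perp e,f).$$

The problems, each with an associated sequence $\varepsilon_n\in[0,1]$, are as follows.

| | $Ax$ | $S_1$ | $\xi_1$ | $\varepsilon_n$ |
|---|---|---|---|---|
| (P1) | $k(\langle x,e\rangle f-\langle x,f\rangle e)$ | $2P-I$ | $1/2$ | $k^2\lambda_n^2$ |
| (P2) | $k\langle x,f\rangle f$ | $2P-I$ | $1/2$ | $k\lambda_n(1-k\lambda_n)$ |
| (P3) | as in (P1) | $PN$ | $1$ | $1-\sqrt{1-k^2\lambda_n^2(1-k^2\lambda_n^2)}$ |

In each case $A$ is monotone and $k$-Lipschitz. Also $\Omega=\{0\}$, because $Fix(S_1)$ lies in the first axis, where $A$ vanishes only at $0$.

Suppose that $x_n$ lies in the plane $w=0$. In (P1) and (P3),

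$$t_n=x_n-k^2\lambda_n^2\langle x_n,f\rangle f+k\lambda_n\langle x_n,f\rangle e,$$

and in (P2), $t_n=x_n-\varepsilon_n\langle x_n,f\rangle f$. Since $\langle x_n,f\rangle\ge0$ by (3.4), all three cases give

$$W_nt_n=P\big(x_n-\varepsilon_n\langle x_n,f\rangle f\big).\tag{3.7}$$

By (3.5) the iterates stay in this plane, and in its coordinates

$$g_n=\big(\tfrac12\varepsilon_n(s_n+v_n),\ v_n\big).$$

**Lemma 3.9.** *In each of (P1)–(P3), if $\sum\varepsilon_n^2<\infty$, then there are $\alpha_n\in\{0,c/2,c\}$ for which $x_n\not\to0$.*

*Proof.* Define

$$m_n(s,v)=(1-s)v-\tfrac12\varepsilon_n(1-v)(s+v),\qquad D_n=|m_n(x_n)|.$$

Thus $D_n=|\det(\nu_n,g_n)|$, which equals $\|\nu_n\|\|g_n^\perp\|$ for $n\ge1$. At step $n$, the three values of $\alpha_n$ give three candidates for $x_{n+1}$. Choose one that maximizes $|m_{n+1}|$.

First, no $x_n$ is zero. If $g_n=0$, then $x_{n+1}=x_n$. If $g_n\ne0$, then $\|W_nt_n\|<\|x_n\|$, because each of the two linear maps composed in (3.7) shortens every vector it moves. So $\varphi_n(0)>0=\varphi_n(x_{n+1})$, and $x_{n+1}\ne0$.

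Suppose, for a contradiction, that $x_n\to0$, and let $n$ be large. By (3.2) all three candidates have norm at most $\sqrt{\Delta_n}\to0$. On their convex hull, $\nabla m_{n+1}$ tends uniformly to $(0,1)$.

Assume $g_n\ne0$. Two candidates $x',x''$ fall under the same case of Lemma 3.7. In either case $\|x'-x''\|\ge c\|g_n\|/4$. Their difference is orthogonal to $\nu_n$ in case (a) and parallel to $x_0-x'$ in case (b). Both of these vectors tend to $(1,1)$, so the angle between $x'-x''$ and the second axis tends to $\pi/4$. Therefore $|m_{n+1}(x')-m_{n+1}(x'')|\ge\|x'-x''\|/2$, and our choice gives

$$D_{n+1}\ge\tfrac14\|x'-x''\|\ge\tfrac c{16}\|g_n\|.\tag{3.8}$$

If all three candidates are tangential, we may take $x'$ and $x''$ to correspond to $\beta_n=1$ and $\beta_n=1-c$. Then $\|x'-x''\|=c\|x'-x_n\|\ge c\|x_{n+1}-x_n\|$, so

$$D_{n+1}\ge\tfrac c4\|x_{n+1}-x_n\|.\tag{3.9}$$

The bound $D_{n+1}\ge c\|g_n\|/16$ and (3.9) are trivial when $g_n=0$.

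We claim that for all large $n$,

$$D_n\ge\tfrac c{82}\|g_n\|.\tag{3.10}$$

Since $g_n\to0$, there are arbitrarily large $n$ with $\|g_{n+1}\|\le\|g_n\|$. For these, (3.8) gives (3.10) at $n+1$.

Now suppose that (3.10) holds at a large $n$. By Lemma 3.7 all three candidates are tangential, so (3.8) and (3.9) give

$$|v_{n+1}|\le\|g_n\|+\|x_{n+1}-x_n\|\le\tfrac{20}cD_{n+1}.$$

As $\|x_{n+1}\|\le1/2$, the definition of $m_{n+1}$ implies

$$\|g_{n+1}\|\le2D_{n+1}+4|v_{n+1}|\le\tfrac{82}cD_{n+1}.$$

This proves the claim by induction. Since $\|\nu_n\|\le\sqrt2$, Lemma 3.8 now applies and gives $\inf\Delta_n>0$, contradicting $x_n\to0$. ∎

We can now complete the proofs of the remaining theorems.

*Proof of Theorem 3.2.* Sufficiency follows from Theorem 3.1. For necessity, apply Lemma 3.9 to (P1) in part (i), to (P2) in part (ii), and to (P3) in part (iii). In (P3) we have $\varepsilon_n\le2k^2\lambda_n^2(1-k\lambda_n)$, and the iteration is an instance of (1.2). ∎

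*Proof of Theorem 3.3.* Here a rotation keeps the angle away from zero. Let $H=\mathbb R\times\mathbb C\times\mathbb R$, $x_0=(1,0,0)$, $F=0$, $\xi_1=1/2$, $S_i=I$ for $i\ge2$, and

$$A(s,v,w)=k(w,0,-s),\qquad S_1(s,v,w)=(s,iv,-w).$$

The equilibrium problem serves only to move the first iterate off the axis of rotation. Put $\varepsilon_n=k^2\lambda_n^2$, $\omega=(1-c)\varepsilon_0/2$ and $\eta=\omega^2/2$, and let

$$E=\{(s,v,w):s+\eta\operatorname{Re}v\le1-\eta\},\qquad B=I-P_E,\qquad\alpha=\mu=1.$$

Then $u_n=P_Ex_n$ and $\Omega=\{0\}$. With $\kappa=(1-i)/2$, a point $u_n=(s,v,0)$ gives

$$W_nt_n=\big((1-\varepsilon_n)s,\ (1-\kappa)v,\ 0\big).$$

So the iterates stay in $w=0$, and we drop this coordinate.

We have $u_0=(1-\eta',-\eta\eta')$, where $\eta'=\eta/(1+\eta^2)$. The first coordinate of $g_0$ therefore lies in $[\varepsilon_0,1]$, and the second is nonzero with modulus at most $1$. Hence $v_1\ne0$, and $\|x_n-x_0\|\ge\|x_1-x_0\|\ge\omega$ for $n\ge1$.

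By (3.4), $\|x_n\|^2\le s_n$. For $n\ge1$ this implies $|v_n|\le1/2$ and $1-s_n\ge\|x_n-x_0\|^2\ge2\eta$. Thus $x_n\in E$, and

$$g_n=(\varepsilon_ns_n,\kappa v_n),\qquad\nu_n=(1-s_n,-v_n)\qquad(n\ge1).$$

Also $\Delta_n=2s_n-\|x_n\|^2$, so

$$s_n\le\Delta_n\le2s_n,\qquad\|Ax_n\|=ks_n.\tag{3.11}$$

By (3.5), $v_{n+1}=(\sigma_n-\tau_n\kappa)v_n$ for $n\ge1$. Since $|\operatorname{Im}\kappa|=1/2$,

$$|v_{n+1}|\ge\tfrac12\tau_n|v_n|.\tag{3.12}$$

In particular $v_n\ne0$ for all $n\ge1$.

*The lower bound in (i).* If $x_n\not\to0$, then $\inf\Delta_n>0$, and (3.11) gives the bound. So assume $x_n\to0$.

The vector $(0,iv_n)$ is orthogonal to $\nu_n$, and

$$g_n-\frac{\varepsilon_ns_n}{1-s_n}\,\nu_n=\Big(0,\Big(\kappa+\frac{\varepsilon_ns_n}{1-s_n}\Big)v_n\Big).$$

These two facts give, for large $n$,

$$\tfrac12|v_n|\le\|g_n^\perp\|\le|v_n|.\tag{3.13}$$

At non-tangential steps, $\tau_n=\|\nu_{n+1}\|/\|g_n\|$, which tends to infinity. If all late steps were non-tangential, (3.12) would contradict $v_n\to0$. So there are infinitely many tangential steps.

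Let step $n$ be tangential, with $n$ large. By (3.12), (3.13) and (3.2),

$$|v_{n+1}|\ge\tfrac12\tau_n\|g_n^\perp\|=\tfrac12\|x_{n+1}-x_n\|\ge\tfrac{1-c}4\|g_n\|.$$

The hypothesis on the steps gives $\varepsilon_{n+1}s_{n+1}\le M^2\|g_n\|+\|x_{n+1}-x_n\|$. With $L=3+4M^2/(1-c)$, we obtain

$$\|g_{n+1}\|\le L|v_{n+1}|\le2L\|g_{n+1}^\perp\|.$$

By Lemma 3.7, step $n+1$ is tangential as well. By induction, hypothesis (c) of Lemma 3.8 holds with $\delta=1/(2L)$. That lemma and (3.11) prove the lower bound.

*The rest of (i).* For $n\ge1$, (3.2) and (3.11) give

$$\Delta_n-\Delta_{n+1}\ge\tfrac{(1-c)^2}{16}\varepsilon_n^2\Delta_n^2,\qquad\text{hence}\qquad\frac1{\Delta_{n+1}}\ge\frac1{\Delta_n}+\tfrac{(1-c)^2}{16}\varepsilon_n^2.$$

Summing proves the upper bound. Moreover $v_n\to0$, $s_n\in[0,1]$, and $\Delta_n=2s_n-s_n^2-|v_n|^2$ converges. So $\{x_n\}$ converges. If $\sum\lambda_n^4<\infty$, the lower bound shows that $A$ does not vanish at the limit.

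*Proof of (ii).* Now $x_1=x_0-\beta_0g_0$ satisfies $\|x_1\|\le1$, $0\le s_1\le1-2\omega$ and $|v_1|\le1$. Hence $s_1+\eta|v_1|\le1-\eta$. While this inequality holds, the iterate lies in $E$. The next step then multiplies $s_n$ by $1-\beta_n\varepsilon_n$ and $v_n$ by $1-\beta_n\kappa$, whose modulus is at most $1-\beta_n/4$. The inequality therefore persists, and

$$\|x_{n+1}\|\le\big(1-\tfrac{1-c}4\varepsilon_n\big)\|x_n\|\qquad(n\ge1).$$

This completes the proof. ∎

**Remark 3.10.** (1) The fourth power comes from the coupling. If $F=0$, $B=0$ and all $S_i=I$, then $\|g_n\|\ge(1-k\lambda_n)\|u_n-y_n\|$. Lemma 3.6 then gives convergence as soon as $\sum\lambda_n^2(1-k\lambda_n)^2=\infty$.

(2) The criterion in Theorem 3.2(iii) is not necessary for averaged problems. Take $k\lambda_{2n}=(n+1)^{-1/2}$ and $k\lambda_{2n+1}=1$. Problems (P1) and (P2) show that neither subsequence alone is safe for averaged problems. By Theorem 3.2, the interlaced sequence is safe for the method of [14] but not for the method of [9].

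(3) Two cases are not settled here. For averaged problems, (P1) and (P2) show that $\sum\lambda_n^4=\infty$ and $\sum\lambda_n^2(1-k\lambda_n)^2=\infty$ are always necessary. We do not know whether together they suffice when the steps accumulate at both $0$ and $1/k$ and (3.1) fails. We also do not know whether, for arbitrary steps, the failures in Theorem 3.2 can be produced with $\{\alpha_n\}$ prescribed in advance.
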